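# Almost Everywhere Convergence of Vector Quantization Classifiers without Density or Shape Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector quantization classifier fits $K_n$ codevectors to $n$ observations and takes a vote in each cell. Raghavan, Mavridis, Johansson and Baras proved that it converges almost everywhere to the Bayes classifier, assuming class densities, shrinking and regular cells, and $K_n=o(n/\log n)$. We remove the assumptions on the densities and the cells for every codebook that cannot be appreciably improved by moving one codevector. This class contains all $k$-means optima, and a member can be found in polynomial time in fixed dimension. For nondecreasing $K_n$, almost sure convergence at almost every point holds for all distributions with a finite second moment if and only if $K_n\to\infty$ and $\sum_n K_n/n^2<\infty$. When a density exists, the series condition can be replaced by $K_n=o(n/\log\log n)$, and this order is sharp. An application to mode recovery in hybrid systems is given.

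**Keywords:** Vector quantization, Pointwise consistency, Differentiation of measures, System identification.

## 1. Introduction

Vector quantization (VQ) represents a data set by finitely many codevectors. Labeling their cells by majority vote gives a compact classifier, which is used, among other things, to locate the modes of hybrid systems (Mavridis and Johansson, 2025). In that setting one wants the decision at a given operating point to settle on the correct value. Convergence of the average loss does not ensure this, since a small set of errors may visit every point infinitely often.

Most existing guarantees concern the average loss. Lugosi and Nobel (1996) proved its convergence for empirically optimal $k$-means partitions, for compactly supported distributions, when $K_n\to\infty$ and $K_n^2\log n/n\to0$; see also Devroye et al. (1996, Chapter 21). Györfi and Weiss (2021) proved it for randomly sampled codevectors in separable metric spaces when $K_n\to\infty$ and $K_n/n\to0$.

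Distribution-free pointwise results are known for kernel and nearest neighbor rules (Devroye, 1981; Greblicki et al., 1984) and for nested partitions (Algoet and Györfi, 1999). They rely on balls centered at the query or on martingale convergence, and neither tool applies to VQ cells. Bettinger et al. (2026) obtain pointwise rates for sampled codevectors and for nets, under Lipschitz and density conditions.

The closest result is Theorem 4 of Raghavan et al. (2026). It gives almost everywhere convergence of the VQ classifier, and convergence of its empirical loss, under three conditions:

- **A1.** Both classes have suitably regular densities.
- **A2.** All cells shrink and receive many points.
- **A3.** The cells have regular shapes and volumes of order $1/K_n$, with $K_n\to\infty$ and $K_n=o(n/\log n)$.

The data used for the codebook must also be independent of the data used for the vote. Conditions A2 and A3 are hypotheses on the output of the quantizer, and those authors observe that they are hard to meet.

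We show that optimality of the codebook, even in a weak local sense, supplies all the geometry that is needed. The distribution only needs a finite second moment, and the same data may be used twice. We also determine how fast the codebook may grow. To our knowledge, almost everywhere convergence of the $k$-means classifier for general distributions was not previously known for any sequence $K_n$.

Several ingredients have precedents. Comparing the insertion and the deletion of a codevector is the idea behind the micro–macro inequalities of Graf et al. (2012). Levrard (2018) bounds the mass near the cell boundaries of optimal codebooks. Our maximal inequality combines the cones of Stone (1977) with the idea of the modified maximal operator for non-doubling measures (Nazarov et al., 1998; Sawano, 2005). A $\log\log n$ threshold appears for nearest neighbor estimates in Devroye (1982).

Section 2 states the problem and Section 3 proves convergence. Section 4 gives examples showing that the growth conditions are sharp, followed by the application. Section 5 concludes.

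## 2. Problem Formulation

We first describe the data, then the quantizer, and then the classifier.

Let $(X,Y)\in\mathbb R^d\times\{0,1\}$ have law $\mathcal P$. Let $\mu$ be the law of $X$, and put
$$\eta(x)=\mathcal P(Y=1\mid X=x),\qquad \pi^i(E)=\mathcal P(X\in E,\ Y=i).$$
The data are i.i.d. triples $(X_k',X_k,Y_k)$, $k\ge1$, with $X_k'\sim\mu$ and $(X_k,Y_k)\sim\mathcal P$. We call the $X_k'$ *unlabeled points*. This model contains the *two-sample design* of Raghavan et al., where $X_k'$ is independent of $(X_k,Y_k)$. It also contains the *one-sample design* $X_k'=X_k$. The empirical measures are
$$\nu_n(E)=\frac1n\sum_{k\le n}\mathbf 1_{\{X_k'\in E\}},\qquad \pi_n^i(E)=\frac1n\sum_{k\le n}\mathbf 1_{\{X_k\in E,\,Y_k=i\}}.$$

Let $D(x,a)=\phi(x)-\phi(a)-\langle\nabla\phi(a),x-a\rangle$ be a Bregman divergence, where $\phi\in C^2(\mathbb R^d)$ and $2I\preceq\nabla^2\phi\preceq2\kappa I$. Ordinary $k$-means is the case $\kappa=1$. The map $\nabla\phi$ is a bijection of $\mathbb R^d$ that multiplies distances by a factor between $2$ and $2\kappa$. Moreover,
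$$|x-a|^2\le D(x,a)\le\kappa|x-a|^2,$$
$$D(x,b)=D(x,a)+D(a,b)-\langle\nabla\phi(b)-\nabla\phi(a),x-a\rangle. \tag{1}$$

For a codebook $M=(a_1,\dots,a_K)$, put
$$D(x,M)=\min_hD(x,a_h),\qquad L_n(M)=\int D(x,M)\,d\nu_n(x).$$
The *cell* of $a_h$ consists of the points for which $h$ is the smallest minimizing index. By (1), cells are convex.

**Definition 1** *A codebook $M$ is* stable *if $L_n(M')\ge(1-n^{-2})L_n(M)$ whenever $M'$ is obtained by moving one codevector of $M$ to any point of $\mathbb R^d$. Given deterministic integers $1\le K_n\le n$, let $\mathcal S_n$ be the set of stable codebooks of size $K_n$.*

Every minimizer of $L_n$ is stable. For fixed $d$, a stable codebook can be found with polynomially many arithmetic operations and evaluations of $\phi$ and $\nabla\phi$, by local search in the style of Kanungo et al. (2004):

- The farthest-point codebook (Gonzalez, 1985) has distortion at most $4\kappa n$ times the minimum. Starting there, at most $O(n^2\log n)$ successive moves can violate Definition 1. Lloyd iterations may be inserted between moves.
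- The best new position $b$ of a codevector is the mean of the points that it captures. The captured set is determined by the signs of $n$ affine functions of $(\nabla\phi(b),\phi(b)-\langle\nabla\phi(b),b\rangle)$. There are therefore $O(n^{d+1})$ candidates.

Given $M_n\in\mathcal S_n$, let $A_n(x)$ be the cell containing $x$. Let $l_{10}>0$ be the cost of missing a label 1, let $l_{01}>0$ be the cost of missing a label 0, and put $\tau=l_{01}/(l_{01}+l_{10})$. With $0/0=0$, define
$$\widehat\eta_n(x)=\frac{\pi_n^1(A_n(x))}{\pi_n^0(A_n(x))+\pi_n^1(A_n(x))},\qquad C_n^\star=\mathbf 1_{\{\widehat\eta_n\ge\tau\}},\qquad C^\star=\mathbf 1_{\{\eta\ge\tau\}}.$$
Write $l(\cdot)$ for the expected loss under $\mathcal P$ and $l^\star=l(C^\star)$ for the Bayes loss. Write $l_n^\star$ for the average loss of $C_n^\star$ on the $n$ labeled observations.

**Problem 1** *Assume $\mathbb E|X|^2<\infty$, $K_n\to\infty$, and one of the following:*

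- ***B1.*** *$K_n$ is nondecreasing and $\sum_nK_n/n^2<\infty$.*
- ***B2.*** *$\mu$ has a nonzero absolutely continuous part and $K_n\log\log n/n\to0$.*

*Show that almost surely, for every choice of stable codebooks, $\widehat\eta_n\to\eta$ at $\mu$-almost every point, and both $l(C_n^\star)$ and $l_n^\star$ tend to $l^\star$.*

## 3. Theoretical Results

The solution has three steps. Lemmas 2 and 3 show that the cells of a stable codebook carry little empirical mass near their boundaries. Lemma 4 is a differentiation theorem for convex sets with a related property, valid for every measure. Lemmas 5 and 6 pass from empirical mass to true mass. Theorem 7 then solves Problem 1.

Balls $B(x,s)$ are closed. The positive constants $c,C$ may change from line to line, but never depend on the sample size, the data or the codebook.

Define the largest gain from inserting a codevector by
$$\Delta=\Delta(M)=\sup_b\int\big(D(x,M)-D(x,b)\big)_+\,d\nu_n(x).$$
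Inserting an unlabeled point shows that
$$n\Delta\ge\max_{k\le n}D(X_k',M)\ge L_n(M). \tag{2}$$
Hence moving one codevector of a stable codebook lowers $L_n$ by at most $\Delta/n$.

**Lemma 2** *Let $M$ be stable, with $K\ge2$ and $n\ge64\kappa$. Put $\beta=1/(5\kappa)$. Let $A$ be a cell with codevector $a$ and mass $m=\nu_n(A)$.*

*(a) For $y\in\bar A$, we have $|y-a|^2\,\nu_n\big(B(y,\beta|y-a|)\big)\le2\kappa\Delta$.*

*(b) If $\Delta>0$, then $m>0$ and $B(a,\beta r)\subset A$, where $r:=\sqrt{\Delta/m}$.*

*(c) $(K-1)\Delta\le64\kappa\int|x|^2d\nu_n$.*

**Proof** (a) Put $\rho=|y-a|$. Since $D(y,M)=D(y,a)\ge\rho^2$, every codevector is at distance at least $\rho/\sqrt\kappa$ from $y$. For $x\in B(y,\beta\rho)$ it follows that $D(x,M)\ge16\rho^2/(25\kappa)$, while $D(x,y)\le\rho^2/(25\kappa)$. Take $b=y$ in the definition of $\Delta$.

(b) Let $M^-$ be $M$ with $a$ deleted. Moving $a$ to $b$ gives pointwise distortion at most
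$$\min\{D(x,M),D(x,b)\}+D(x,M^-)-D(x,M).$$
The last difference vanishes off $A$. Integrating and optimizing over $b$, stability gives
$$\int_A\big(D(x,M^-)-D(x,a)\big)\,d\nu_n\ge(1-1/n)\Delta.$$
Thus $m>0$. Let $g$ be the $\nu_n$-mean of $A$, and let $a'$ be any member of $M^-$. The function $D(\cdot,a')-D(\cdot,a)$ is affine, so the last integral is at most $mD(g,a')\le\kappa m|g-a'|^2$.

By (1), moving $a$ to $g$ lowers $L_n$ by at least $mD(g,a)$, so $m|g-a|^2\le\Delta/n$. These two bounds give
$$|g-a|\le\frac r{8\sqrt\kappa},\qquad |a-a'|\ge\frac r{2\sqrt\kappa}. \tag{3}$$
For $x\in B(a,\beta r)$ we obtain $D(x,a)\le0.04\,r^2/\kappa$ and $D(x,a')\ge0.09\,r^2/\kappa$. Hence $x\in A$.

(c) We may assume $\Delta>0$. Let $a'$ be a codevector of smallest norm. For each other codevector $a$, (3) gives
$$\frac r{2\sqrt\kappa}\le2|a|\le2|g|+\frac r{4\sqrt\kappa}.$$
Therefore $\Delta=mr^2\le64\kappa m|g|^2\le64\kappa\int_A|x|^2d\nu_n$. Sum over these $K-1$ cells. ∎

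From now on, $a$, $m$ and $r$ refer to the cell under discussion.

**Lemma 3** *For every $\varepsilon>0$ there are $\Lambda\ge1$, $\gamma\in(0,1)$ and $n_0$, depending only on $\varepsilon,d,\kappa$, with the following property. If $n\ge n_0$ and $M$ is stable with $K\ge2$ and $\Delta>0$, then for each cell $A$ the set*
$$Z=\big(A\setminus B(a,\Lambda r)\big)\cup\big\{y:\operatorname{dist}(y,\partial A)\le\gamma(r+|y-a|)\big\}$$
*satisfies $\nu_n(Z)\le\varepsilon m$.*

**Proof** *Points far from $a$.* Require $\gamma\le\beta/16$. Let $s\ge\Lambda r$, and let $y\in Z$ satisfy $s<|y-a|\le2s$. There is $w\in\bar A$ with $|w-y|\le4\gamma s\le\beta s/4$. Then $|w-a|\ge s/2$ and $B(y,\beta s/4)\subset B(w,\beta|w-a|)$. Lemma 2(a) gives
$$\nu_n(B(y,\beta s/4))\le8\kappa\Delta/s^2.$$
The part of $Z$ in this annulus is covered by a number of such balls that depends only on $d$ and $\kappa$. Summing over $s=2^i\Lambda r$, $i\ge0$, gives
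$$\nu_n(Z\setminus B(a,\Lambda r))\le Cm/\Lambda^2.$$
Fix $\Lambda$ so that this is at most $\varepsilon m/2$.

*Points near $a$.* Put $E=Z\cap B(a,\Lambda r)$ and require $2\Lambda\gamma\le\beta/2$. Each $y\in E$ is within $2\Lambda\gamma r$ of a point $w\in\partial A\cap B(a,2\Lambda r)$. Lemma 2(b) then gives $|y-a|\ge\beta r/2$.

Let $\psi(x)=D(x,M^-)-D(x,a)$. This function is nonnegative on $A$, nonpositive off $A$, and zero on $\partial A$. It is the minimum of the affine functions $D(\cdot,a')-D(\cdot,a)$, $a'\in M^-$.

Suppose that $x\in B(a,2\Lambda r)$ and $\psi(x)\le0$. A minimizing $a'$ then satisfies $|x-a'|\le\sqrt\kappa|x-a|$, so its affine function has Lipschitz constant at most $2\kappa|a-a'|\le8\kappa^2\Lambda r$. Apply this at $x=w$ to bound $\psi(y)$ from above. If $\psi(y)<0$, apply it at $x=y$ to bound $\psi(y)$ from below. We get
$$|\psi|\le\omega r^2\ \text{ on }E,\qquad \omega=16\kappa^2\Lambda^2\gamma.$$

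For $v\in\mathbb R^d$, move $a$ to the point $a_v$ with $\nabla\phi(a_v)=\nabla\phi(a)+v$. Then $D(a,a_v)\le\kappa|v|^2/4$. By (1), the distortion at $x$ changes by
$$e_v(x)=\min\{\psi(x),\,D(a,a_v)-\langle v,x-a\rangle\}-\min\{\psi(x),0\}.$$
Hence $e_v+e_{-v}\le\kappa|v|^2/2$ on $A$, and $e_v+e_{-v}\le0$ off $A$. We may also use the second entry of the first minimum for the favorable sign of $v$, and the first entry for the other sign. This gives, for all $x$,
$$e_v(x)+e_{-v}(x)\le\kappa|v|^2/4-|\langle v,x-a\rangle|+|\psi(x)|. \tag{4}$$

Put $\sigma=\beta/(2\sqrt d)$. Let $E_i$ be the set of $y\in E$ whose $i$th coordinate differs from that of $a$ by at least $\sigma r$. The sets $E_1,\dots,E_d$ cover $E$. Take $v$ of length $sr$ along the $i$th axis. If $s\le\sigma/\kappa$ and $\omega\le\sigma s/4$, the right side of (4) is at most $-\sigma sr^2/2$ on $E_i$. Stability therefore yields
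$$-\frac{2mr^2}n\le\int(e_v+e_{-v})\,d\nu_n\le\frac{\kappa s^2r^2m}2-\frac{\sigma sr^2}2\,\nu_n(E_i).$$
Thus
$$\nu_n(E)\le\frac d\sigma\Big(\kappa s+\frac4{ns}\Big)m.$$
Choose $s$ small, then $\gamma$ small, then $n_0$ large, so that this is at most $\varepsilon m/2$. ∎

Fix $0<\varepsilon\le1/50$, take $\Lambda$ and $\gamma$ from Lemma 3, and put $\alpha=\gamma/(10\Lambda)$. Constants may now depend on $\varepsilon$.

Partition $\mathbb R^d\setminus\{0\}$ into finitely many Borel cones, so that unit vectors in the same cone are within $\alpha/4$ of each other. Add the origin to one cone. A *sector at $z$* is a set $\{y\in z+\Gamma:|y-z|\in I\}$, where $\Gamma$ is one of the cones and $I$ is an initial interval of $[0,\infty)$. Sectors in the same cone are nested. Consequently, for any measure,
$$\text{a union of sectors at $z$, each of measure at most $p$, has measure at most $Cp$.} \tag{5}$$

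For a convex Borel set $A$, a point $z\in A$ and $R>0$, put
$$A^\alpha=\{y:\operatorname{dist}(y,A)\le\alpha(R+|y-z|)\}.$$
Call $(A,z,R)$ *tame* if $0<\mu(A^\alpha)\le2\mu(A)$, and call $A\cap B(z,R)$ its *core*.

**Lemma 4** *Let $\mu$ be any probability measure on $\mathbb R^d$, and let $f\in L^1(\mu)$. For $\mu$-almost every $x$,*
$$\frac1{\mu(A)}\int_{A\cap B(z,R)}|f-f(x)|\,d\mu\longrightarrow0$$
*as $R+|x-z|\to0$ through tame triples with $x\in A$.*

**Proof** Fix a tame $(A,z,R)$. Let $U$ be the union of the sets $A'$ over all tame $(A',z',R')$ such that $\mu(A')\le2\mu(A)$ and the two cores meet. We claim that $U$ has outer measure at most $C\mu(A)$.

Let $x\in A'$, and let $y$ lie in both cores. The segment $[y,x]$ lies in $A'$, and $|w-y|\le R'+|w-z'|$ for all $w$. Hence the set
$$J=\{w:\operatorname{dist}(w,[y,x])\le\alpha|w-y|\}$$
is contained in $(A')^\alpha$, and $\mu(J)\le4\mu(A)$. We split $U$ into three parts.

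1. The points $x\in A^\alpha$ contribute at most $2\mu(A)$.
2. If $x\notin A^\alpha$ and $|x-z|\le4R/\alpha$, then $|x-y|>\alpha R$, so $B(x,\alpha^2R/2)\subset J$. At most $C$ such balls cover this part of $U$.
3. Suppose $|x-z|>4R/\alpha$. Let $w$ belong to the smallest sector at $z$ containing $x$, with $|w-z|>4R/\alpha$. Since $|y-z|\le R$,
$$\operatorname{dist}(w,[y,x])\le\tfrac\alpha4|w-z|+R\le\tfrac\alpha2|w-z|\le\alpha|w-y|.$$
So $w\in J$. Now apply (5) to the restriction of $\mu$ to the complement of $B(z,4R/\alpha)$.

This proves the claim.

Let $\mathcal Mf(x)$ be the supremum of $\mu(A)^{-1}\int_{A\cap B(z,R)}|f|\,d\mu$ over tame triples with $x\in A$. Consider all triples for which this ratio exceeds $t>0$. For $i=0,1,\dots$ in turn, among those with $2^{-i-1}<\mu(A)\le2^{-i}$, select a maximal family whose cores are disjoint from each other and from all cores selected earlier. Each selection is finite because $f$ is integrable.

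The core of every triple under consideration meets the core of a selected triple whose set has at least half its measure. The claim therefore gives, in outer measure,
$$\mu\{\mathcal Mf>t\}\le C\sum_{\text{selected}}\mu(A)\le C\|f\|_{L^1(\mu)}/t.$$
For continuous compactly supported $g$, the upper limit in the statement is at most $\mathcal M(f-g)(x)+|f(x)-g(x)|$. Such functions $g$ are dense in $L^1(\mu)$, and the lemma follows. ∎

We next compare empirical and true masses, simultaneously for all $n$ in a block $I_j=\{2^j,\dots,2^{j+1}-1\}$. Let $W_j(z)$ be the least $w\ge0$ such that
$$|\widehat\pi(T)-\pi(T)|\le\varepsilon\pi(T)+w/n \tag{6}$$
for every $n\in I_j$, every union $T$ of sectors at $z$, and each pair $(\widehat\pi,\pi)$ among $(\nu_n,\mu)$, $(\pi_n^0,\pi^0)$ and $(\pi_n^1,\pi^1)$. Sectors of rational radius determine $W_j(z)$, so it is measurable.

Let $n\in I_j$, and let $A$ be a cell as in Lemma 3. Since $\nu_n(Z)<m$, the set $A\setminus Z$ contains one of $X_1',\dots,X_n'$. An *anchor* of $A$ is any point within distance $\gamma r$ of such an unlabeled point. The cell is *good* if some anchor $z$ satisfies $W_j(z)\le\varepsilon nm$, and *bad* otherwise. Put $R=3\Lambda r$.

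Finally, let $H_j(z)$ be the union of the sectors at $z$ of $\mu$-measure at most $2^{1-j}W_j(z)/\varepsilon$. By (5),
$$\mu(H_j(z))\le C2^{-j}W_j(z). \tag{7}$$

**Lemma 5**

*(a) For deterministic $z$, we have $\mathbb P(W_j(z)>w)\le Ce^{-cw}$, uniformly in $j$ and $z$.*

*(b) If $A$ is good, with anchor $z$ as in the definition, then $(A,z,R)$ is tame and*
$$\mu(A\setminus B(z,R))\le9\varepsilon\mu(A),\qquad |\pi_n^i(A)-\pi^i(A)|\le12\varepsilon\mu(A)\quad(i=0,1).$$

*(c) If $A$ is bad, then $A^\alpha\subset H_j(z)$ for every anchor $z$.*

**Proof** (a) A union of sectors is a disjoint union of one sector from each cone. It therefore suffices to treat one cone and one pair $(\widehat\pi,\pi)$. By the quantile transform of the distance to $z$, it suffices to bound
$$\sup_{n\in I_j,\ p\in[0,1]}\big(|U_n(p)-np|-\varepsilon np\big),$$
where $U_n(p)$ counts how many of the first $n$ terms of an i.i.d. uniform sequence lie in $[0,p]$. At $p=i2^{-j}$, the maximal form of Bernstein's inequality gives
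$$\mathbb P\Big(\max_{n\le2^{j+1}}|U_n(p)-np|>w+\varepsilon i\Big)\le2\exp\Big(-\frac{(w+\varepsilon i)^2}{4i+\frac23(w+\varepsilon i)}\Big)\le2e^{-\varepsilon(w+\varepsilon i)/5}.$$
The sum over $i$ is at most $Ce^{-\varepsilon w/5}$. Outside these events, monotonicity in $p$ bounds the supremum by $w+3$.

For (b) and (c), we bracket $A$ between two unions of sectors. Every $y\in A\setminus Z$ satisfies $B(y,\gamma r)\subset A$ and $|y-a|\le\Lambda r$. Hence each anchor satisfies
$$z\in A,\qquad |z-a|\le2\Lambda r. \tag{8}$$
Let $T(y)$ be the smallest sector at $z$ containing $y$, and define
$$A^-=\bigcup_{y\in A\setminus Z}T(y),\qquad A^+=\bigcup_{y\in A^\alpha}T(y).$$
Each $y'\in T(y)$ lies on a segment $[z,y'']$ with $|y''-z|=|y-z|$ and $|y''-y|\le\alpha|y-z|$.

If $y\in A\setminus Z$, then $|y-z|\le R$ and $|y''-y|\le\gamma r$. So $y''\in A$, and $y'\in A$ by convexity.

If $y\in A^\alpha$, then $\operatorname{dist}(y'',A)\le2\alpha(R+|y''-z|)$. The distance to $A$ is a convex function vanishing at $z$, so
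$$\operatorname{dist}(y',A)\le2\alpha(R+|y'-z|)\le\gamma(r+|y'-a|).$$
Thus $y'\in A\cup Z$. We have shown that
$$A\setminus Z\subset A^-\subset A\cap B(z,R),\qquad A\subset A^\alpha\subset A^+\subset A\cup Z.$$
By Lemma 3, $\nu_n(A^-)\ge(1-\varepsilon)m$ and $\nu_n(A^+)\le(1+\varepsilon)m$.

(b) Applying (6) with $w=\varepsilon nm$ gives
$$(1-3\varepsilon)m\le\mu(A^-)\le\mu(A^+)\le(1+4\varepsilon)m.$$
This proves tameness and $\mu(A^+\setminus A^-)\le7\varepsilon m$. Applying (6) to $\pi_n^i(A^\pm)$ then gives $|\pi_n^i(A)-\pi^i(A)|\le10\varepsilon m$. Finally, $m\le1.2\,\mu(A)$.

(c) Here $nm<W_j(z)/\varepsilon$. By (6),
$$(1-\varepsilon)n\mu(A^+)\le(1+\varepsilon)nm+W_j(z),$$
so $\mu(A^+)\le2W_j(z)/(\varepsilon n)$. Every sector of $A^+$ is therefore contained in $H_j(z)$. ∎

The set $H_j(z)$ covers all bad cells anchored at $z$, for all stable codebooks and all sample sizes in the block. This lets us avoid a union bound over codebooks or over $n$.

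**Lemma 6** *Under the assumptions of Problem 1, the following hold almost surely, uniformly over $M_n\in\mathcal S_n$.*

*(a) For every $x$ in the support of $\mu$, the codevector $a$ of $A_n(x)$ satisfies $|x-a|\to0$. Along codebooks with $\Delta>0$, also $r\to0$.*

*(b) If $\mu$ is not purely atomic, then $\Delta>0$ for all large $n$. Moreover, for $\mu$-almost every $x$, the cell $A_n(x)$ is good for all large $n$.*

**Proof** (a) Lemma 2(c) and the strong law give $\sup_{M\in\mathcal S_n}\Delta(M)\to0$. The strong law for rational balls gives $\liminf_n\nu_n(B(x,s))>0$ for every $x$ in the support and every $s>0$. Lemma 2(a) now forces $|x-a|\to0$.

If $r\ge s$ and $|x-a|\le\beta s/2$, Lemma 2(b) gives $\nu_n(B(x,\beta s/2))\le m\le\Delta/s^2$. This is impossible for large $n$.

(b) Let $\mathcal Q(h)$ be the standard grid of half-open cubes of side $h$, and write $z_Q$ for the center of a cube $Q$. In each of the two cases below we choose a deterministic scale $h_j$. Fix a negative integer power $\zeta$ of two with $\zeta\sqrt d\le\gamma$, and put $\mathcal Q_{j,i}=\mathcal Q(\zeta2^{-i}h_j)$.

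To a bad cell with $n\in I_j$, associate the least $i\ge0$ such that $2^{-i}h_j\le r$. Also associate a cube $Q\in\mathcal Q_{j,i}$ containing one of the points $X_1',\dots,X_n'$ that lie in $A\setminus Z$. Then $z_Q$ is an anchor, so
$$W_j(z_Q)>\varepsilon nm,\qquad A\subset A^\alpha\subset H_j(z_Q). \tag{9}$$

*Case B1.* Put $\bar K_j=\max\{K_{2^{j+1}},2^{j/2}\}$. By monotonicity and B1, $\sum_j2^{-j}\bar K_j<\infty$. For $h$ an integer power of two, define
$$\Phi_j(h)=\sum_{Q\in\mathcal Q(h)}\min\{1,2^j\mu(Q)\}.$$
We have $\Phi_j(h/2)\le2^d\Phi_j(h)$ and $\limsup_{h\to\infty}\Phi_j(h)\le2^d$. If $p>0$ is the mass of the nonatomic part of $\mu$, then $\liminf_{h\to0}\Phi_j(h)\ge2^jp$. Since $\bar K_j=o(2^j)$, for large $j$ we can choose $h_j$ with
$$4\cdot3^d\bar K_j<\Phi_j(h_j)\le4\cdot6^d\bar K_j.$$

Count the cubes of $\mathcal Q(h_j)$ that contain one of the first $2^j$ unlabeled points. This count has mean at least $\Phi_j(h_j)/2$. Its variance is at most its mean, because the occupancy indicators are pairwise negatively correlated. By Chebyshev's inequality, it exceeds $3^d\bar K_j$ except with probability $C2^{-j/2}$. Almost surely it does so for all large $j$.

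The points at distance less than $h_j$ from a codebook of size at most $\bar K_j$ lie in at most $3^d\bar K_j$ cubes. Hence some unlabeled point is at distance at least $h_j$ from the codebook, and (2) gives
$$nmr^2=n\Delta\ge h_j^2.$$
In particular $\Delta>0$. The index $i$ of a bad cell satisfies $nm\ge4^{i-1}$. For $i\ge1$ this follows from $r<2^{1-i}h_j$, and for $i=0$ it follows from $nm\ge1$.

Let $O_Q$ be the event that $Q$ contains one of the first $2^{j+1}$ unlabeled points. We claim that
$$\mathbb E\big[\mathbf 1_{O_Q}W_j(z_Q)\mathbf 1_{\{W_j(z_Q)>w\}}\big]\le C\min\{1,2^j\mu(Q)\}e^{-cw}. \tag{10}$$
The bound with $1$ in place of the minimum follows from Lemma 5(a). For the other bound, use $\mathbf 1_{O_Q}\le\sum_{k\le2^{j+1}}\mathbf 1_{\{X_k'\in Q\}}$. Replacing the $k$th triple by an independent copy changes $W_j(z_Q)$ by at most one, and makes it independent of $X_k'$. So each $k$ contributes at most $C\mu(Q)e^{-cw}$, which proves (10).

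Let $V_j$ be the union of the sets $H_j(z_Q)$ over all $i\ge0$ and all $Q\in\mathcal Q_{j,i}$ for which $O_Q$ occurs and $W_j(z_Q)>\varepsilon4^{i-1}$. By (9), for large $j$ it contains every bad cell of the block. By (7) and (10),
$$\mathbb E\,\mu(V_j)\le C2^{-j}\sum_{i\ge0}\Phi_j(\zeta2^{-i}h_j)e^{-c4^i}\le C2^{-j}\bar K_j\sum_{i\ge0}2^{id}e^{-c4^i}\le C2^{-j}\bar K_j.$$
Thus $\sum_j\mu(V_j)<\infty$ almost surely. By the Borel–Cantelli lemma for $\mu$, almost every $x$ belongs to only finitely many $V_j$.

*Case B2.* Constants may now depend on $\mu$. Put $\bar K_j=\max_{n\in I_j}K_n$ and $\lambda_j=2^j/\bar K_j$. Then $\lambda_j/\log j\to\infty$.

Choose a bounded Borel set $G$, with $\mu(G)=4p>0$, on which $\mu$ has a bounded density. Put $h_j=c_1\bar K_j^{-1/d}$, with $c_1$ so small that any union $V$ of at most $3^d\bar K_j$ cubes of $\mathcal Q(h_j)$ satisfies $\mu(G\cap V)\le p$.

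At most $C\bar K_j$ cubes meet $G$. By Hoeffding's inequality, except with probability $2^{C\bar K_j}\exp(-2p^22^j)$, every such set $G\setminus V$ contains at least $2p2^j$ of the first $2^j$ unlabeled points. These probabilities are summable. Almost surely, therefore, $\nu_n(G\setminus V)\ge p$ for all large $j$, all $n\in I_j$ and all such $V$.

Take for $V$ the cubes that contain a codevector, together with their neighbors. Some cube at distance at least $h_j$ from the codebook then has $\nu_n$-mass at least $c/\bar K_j$. Divide it into a bounded number of pieces of diameter at most $\beta h_j$, and apply Lemma 2(a) at a point of the heaviest piece. This gives $\Delta\ge ch_j^2/\bar K_j>0$, and so
$$nmr^2\ge c\lambda_jh_j^2. \tag{11}$$

By Besicovitch's differentiation theorem, $\liminf_{s\to0}\mu(B(x,s))/s^d>0$ for $\mu$-almost every $x$. It therefore suffices to fix an integer $q$ and treat the points $x\in B(0,q)$ that satisfy $\mu(B(x,s))\ge s^d/q$ for all $s\le1$. Constants may also depend on $q$.

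Suppose that such an $x$ lies in a bad cell, with associated $i$ and $Q$. For large $n$, part (a) and (8) give $|z_Q|\le q+1$. We claim that
$$W_j(z_Q)>c\lambda_j4^i. \tag{12}$$
If $i\ge1$, this follows from (9), (11) and $r<2^{1-i}h_j$. If $i=0$, then $B(x,\alpha h_j)\subset A^\alpha\subset H_j(z_Q)$. Hence (7) gives $W_j(z_Q)\ge c2^jh_j^d$, and (12) follows again.

Let $V_j$ be the union of the sets $H_j(z_Q)$ over all $i\ge0$ and all $Q\in\mathcal Q_{j,i}$ that satisfy $|z_Q|\le q+1$ and (12). By (7) and Lemma 5(a),
$$\mathbb E\,\mu(V_j)\le C2^{-j}\sum_{i\ge0}2^{id}\bar K_je^{-c\lambda_j4^i}\le Ce^{-c\lambda_j}.$$
This is summable in $j$, and we conclude as in case B1. ∎

**Theorem 7** *Suppose that $\mathbb E|X|^2<\infty$, $K_n\to\infty$, and B1 or B2 holds. With probability one, there is a set of $\mu$-measure one such that, for every choice of $M_n\in\mathcal S_n$:*

1. *$\widehat\eta_n(x)\to\eta(x)$ at every point of this set;*
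2. *$C_n^\star(x)=C^\star(x)$ for all large $n$, at every point of this set with $\eta(x)\ne\tau$;*
3. *$l(C_n^\star)\to l^\star$ and $l_n^\star\to l^\star$.*

Where $\eta(x)=\tau$, both decisions are Bayes optimal, and the vote need not settle.

**Proof** Put $\delta_n=\sum_A\sum_{i=0,1}|\pi_n^i(A)-\pi^i(A)|$, where $A$ runs over the cells of $M_n$. We first prove assertion 1 and $\delta_n\to0$.

Suppose that $\mu$ is purely atomic. By Lemma 6(a), any two distinct atoms eventually lie in different cells. Hence $\mu(A_n(x)\setminus\{x\})\to0$ for each atom $x$. By the strong law and Scheffé's lemma, $\pi_n^i\to\pi^i$ in total variation. Both claims follow.

Otherwise, by Lemma 6(b), for almost every $x$ the cell $A=A_n(x)$ is eventually good. Let $z$ be an anchor that makes it good. Then $(A,z,R)$ is tame, and $R+|x-z|\to0$ by (8) and Lemma 6(a). Lemma 5(b) gives
$$\Big|\widehat\eta_n(x)-\frac{\pi^1(A)}{\mu(A)}\Big|\le\frac{12\varepsilon}{1-24\varepsilon}\le24\varepsilon$$
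and
$$\Big|\frac{\pi^1(A)}{\mu(A)}-\eta(x)\Big|\le9\varepsilon+\frac1{\mu(A)}\int_{A\cap B(z,R)}|\eta-\eta(x)|\,d\mu.$$
By Lemma 4, $\limsup_n|\widehat\eta_n(x)-\eta(x)|\le33\varepsilon$ outside a null set that does not depend on the choice of codebooks.

Let $u_n$ be the total $\mu$-measure of the bad cells of $M_n$. By Lemma 6(b) and dominated convergence, $u_n\to0$. The good cells contribute at most $24\varepsilon$ to $\delta_n$. The bad cells therefore contain a fraction at most $u_n+24\varepsilon$ of the labeled points. It follows that $\delta_n\le48\varepsilon+2u_n$. Letting $\varepsilon\to0$ along a sequence proves both claims.

Assertion 2 follows from assertion 1. Finally,
$$0\le l(C_n^\star)-l^\star\le(l_{01}+l_{10})\int|\widehat\eta_n-\eta|\,d\mu,\qquad |l_n^\star-l(C_n^\star)|\le(l_{01}+l_{10})\delta_n.$$
Both bounds tend to zero, which proves assertion 3. ∎

## 4. Examples

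We give two classification problems showing that the growth conditions in B1 and B2 are sharp. We then apply Theorem 7 to a switched system.

### 4.1. Binary Classification

In this subsection either the one-sample or the two-sample design is used.

**Theorem 8** *Let $K_n\le n$ be nondecreasing. The conclusions of Theorem 7 hold for every distribution with $\mathbb E|X|^2<\infty$ if and only if*
$$K_n\to\infty\qquad\text{and}\qquad\sum_n\frac{K_n}{n^2}<\infty.$$
*If the series diverges, there is a compactly supported distribution with $\eta$ constant and greater than $\tau$ that has the following property. Almost surely, for every choice of stable codebooks, $\mu$-almost every point receives the non-Bayes label infinitely often.*

**Proof** Sufficiency is Theorem 7. If $K_n\le K$ for all $n$, take $K+1$ collinear atoms with alternating deterministic labels. Cells are convex, so at every $n$ two adjacent atoms share a cell. Some atom is therefore misclassified infinitely often.

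Now suppose that the series diverges. Choose $j_0\ge2$ with $K_{2^{j_0}}\ge2$, and put $k_j=K_{2^j}-K_{2^{j-1}}$ for $j>j_0$. Then
$$2\sum_{j>j_0}k_j2^{-j}=\sum_{j>j_0}(K_{2^j}-K_{2^{j_0}})2^{-j}=\infty.$$

*The distribution.* Walk around the circle $[0,1)$, starting at $0$. At stage $j$, take $k_j$ steps of length $4\cdot2^{-j}$ and mark each point reached. The marks made up to stage $j$ define a partition $\Pi_j$ of $[0,1)$ into fewer than $K_{2^j}$ left-closed, right-open intervals.

All these marks are multiples of $4\cdot2^{-j}$, so every interval of $\Pi_j$ has at least that length. The walk has infinite total length. Hence each $u\in[0,1)$ lies, for infinitely many $j$, in an interval of $\Pi_j$ of length exactly $4\cdot2^{-j}$.

Put $s_j=2^{-4j^2}$ and
$$F(u)=\sum_{j>j_0}s_j\,\#\{\text{marks of }\Pi_j\text{ in }(0,u]\}.$$
Let $X=F(U)$, placed on a coordinate axis, with $U$ uniform on $[0,1)$. Let $Y$ be independent of $X$, with $\mathcal P(Y=1)=p\in(\tau,1)$. Call the images under $F$ of the intervals of $\Pi_j$ *clusters*. They are ordered along the axis, have diameter at most $2^{-7j}s_j$, and are at least $s_j$ apart.

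*The cells.* Let $n=2^j$ be large and let $M\in\mathcal S_n$. If $\Delta>0$, Lemma 3 shows that each cell contains a ball of radius $\gamma r\ge\gamma\sqrt\Delta$ centered at an unlabeled point. There are more cells than clusters, so two of these centers lie in the same cluster. Thus $\gamma\sqrt\Delta\le2^{-7j}s_j$, and this also holds if $\Delta=0$.

Call a cluster *occupied* if it contains one of the first $n$ unlabeled points. By (2), every point of an occupied cluster is within $o(s_j)$ of some codevector, and hence within $o(s_j)$ of its own codevector. For large $j$, no cell meets two occupied clusters.

*The errors.* Fix $u$. Let $E_j$ be the event that, at time $2^j$, the cluster of $F(u)$ and its at most two neighbors are occupied, and the cluster of $F(u)$ contains no observation with label 1. On $E_j$, convexity shows that the cell of $F(u)$ meets no other cluster. Hence $\widehat\eta_{2^j}(F(u))=0$.

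Each cluster is unoccupied with probability at most $e^{-4}$. When the cluster of $F(u)$ has mass $4\cdot2^{-j}$, it contains more than eight labeled points with probability at most $4/9$. So for infinitely many $j$,
$$\mathbb P(E_j)\ge(1-3e^{-4}-4/9)(1-p)^8>0.$$
Thus $E_j$ occurs infinitely often with positive probability. That event is invariant under finite permutations of the triples, so by the Hewitt–Savage law it has probability one. Fubini's theorem completes the proof. ∎

For example, $K_n\asymp n/(\log n)^s$ works for all distributions with a finite second moment exactly when $s>1$. The choice $K_n\asymp n/(\log n\log\log n)$ satisfies the growth condition in A3, yet fails for some singular distribution.

The next result shows that $o(n/\log\log n)$ in B2 cannot be replaced by $O(n/\log\log n)$, however small the constant.

**Proposition 9** *Let $X$ be uniform on $[0,1]^d$, and let $K_n\le n$ satisfy $\liminf_nK_n\log\log n/n>0$. Let $M_n\in\mathcal S_n$ be chosen measurably from the unlabeled points. There is a constant $p>\tau$ such that, when $\eta\equiv p$, each interior point receives the non-Bayes label infinitely often with positive probability. In particular, assertion 2 of Theorem 7 fails.*

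**Proof** Put $h=K_n^{-1/d}$. If $\Delta>0$, the cells contain disjoint balls of radii $\gamma\min\{r,1\}$ centered in the unit cube. Hence $\sum_A(\min\{r,1\}^d+m)\le C$. For large $n$, some cell therefore has $r\le Ch$ and $m\le Ch^d$. In all cases, $\Delta\le Ch^{d+2}$.

Fix an interior point $x$ and a number $T\ge1$. For large $n$, the ball $B(x,2Th)$ lies in the cube. If $A_n(x)\not\subset B(x,Th)$, then by convexity some point of $A_n(x)\cap B(x,Th)$ is at distance at least $Th/2$ from the codevector. By Lemma 2(a), the ball of radius $\beta Th/2$ around that point has $\nu_n$-mass at most $Ch^d$.

This ball contains one of $C$ fixed balls of radius $\beta Th/4$, each of $\mu$-measure $cT^dh^d$. These constants do not depend on $T$ or $x$. Since $nh^d\ge1$, Chebyshev's inequality lets us fix $T$ so that
$$\mathbb P\big(A_n(x)\not\subset B(x,Th)\big)\le1/4\quad\text{for all large }n.$$

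Take $n=n_j=2^{j^2}$, so that $n_jh^d\le C\log j$. Let $G_j$ be the event that

- $A_{n_j}(x)\subset B(x,Th)$;
- this ball contains at most $C_1\log j$ of the points $X_1,\dots,X_{n_j}$;
- it contains none of $X_1,\dots,X_{n_{j-1}}$.

By Markov's inequality, we can fix $C_1$, independently of $x$ and $p$, so that $\mathbb P(G_j)\ge1/2$ for large $j$. By the reverse Fatou lemma, with positive probability the events $G_j$ occur on a set of indices of positive upper density. In that case $\sum_jj^{-1/2}\mathbf 1_{G_j}=\infty$.

Put $p=\tau+\xi$ and $p'=\tau-\xi$, with $\xi>0$ small. For $N\ge1$, Markov's inequality gives $\mathbb P(\mathrm{Bin}(N,p')<\tau N)\ge\xi/\tau$. Comparing likelihoods, for $1\le N\le C_1\log j$ and a sufficiently small fixed $\xi$,
$$\mathbb P(\mathrm{Bin}(N,p)<\tau N)\ge\frac\xi\tau\Big(\frac{1-p}{1-p'}\Big)^N\ge\frac\xi\tau\,j^{-1/2}.$$
A cell with no labeled points receives label 0 by convention.

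Now condition on all the points $X_k'$ and $X_k$. This determines the cells and the events $G_j$. The votes at $x$ at the stages where $G_j$ occurs use disjoint sets of labels, so they are independent. The second Borel–Cantelli lemma shows that $C_{n_j}^\star(x)=0$ infinitely often with positive probability. The last claim follows from Fubini's theorem. ∎

### 4.2. Hybrid System Identification

Consider a piecewise affine system with two modes,
$$y=\theta_{s(X)}^{\mathrm T}X+e,$$
where the switching rule $s:\mathbb R^d\to\{0,1\}$ is measurable. The regressor $X$ often has no density, for instance when an input is quantized or saturated, or when feedback confines $X$ to a lower-dimensional set.

Suppose that independent, identically distributed experiments provide regressors with a finite second moment. Suppose that they also provide mode labels satisfying $\mathcal P(Y=s(X)\mid X)>1/2$ almost surely. For equal costs, the Bayes classifier is then $s$.

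If $K_n\to\infty$ and B1 holds, Theorem 7 shows that, with probability one, almost every operating point is assigned its true mode from some sample size onward. No regularity of the switching surface is needed.

## 5. Conclusion and Future Work

Stability under the relocation of one codevector replaces the density and cell assumptions of Raghavan et al. (2026). For nondecreasing $K_n\to\infty$, the condition $\sum_nK_n/n^2<\infty$ is necessary and sufficient for almost everywhere convergence over all distributions with a finite second moment. When a density exists, the admissible growth is $o(n/\log\log n)$.

Two extensions remain open. An arbitrary fixed point of Lloyd's algorithm need not be stable, so our results do not cover that algorithm without relocation moves, nor online deterministic annealing. The proofs also use independent observations, whereas identification from a single trajectory would require a version for dependent data.
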